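\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bw}{\mathbf{w}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries Efficiency under minimal smoothness of a plug-in estimate
based on an over-parametrized neural network learned by one pass of
stochastic gradient descent\par}
\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Suppose that the regression function and the propensity score in an
observational study are H\"older smooth of orders $p$ and $s$ in dimension $d$.
The average treatment effect cannot be estimated at rate $n^{-1/2}$ if
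$p+s<d/2$. The estimates known to be efficient in the whole range $p+s>d/2$
correct their bias by $U$-statistics of high order. We show that no correction
is needed. We train an over-parametrized neural network by one pass of
stochastic gradient descent and average the predictions which it makes during
training. This plug-in estimate is efficient whenever $p+s>d/2$. It uses neither
a penalty nor an estimate of the propensity score, it does not depend on $p$ or
$s$, and the covariates may have any distribution on the unit cube. The
dimension $d$ can be replaced by the unknown box dimension of their support. For
$p+s\le d/2$ the same estimate has error $n^{-(p+s)/d}$ up to logarithmic
factors, and we prove that this is the minimax rate for arbitrary covariate
distributions. A variant with the same guarantees runs in time $O(n\log n)$.

\medskip
\noindent\textit{AMS classification:} Primary 62G05; secondary 62G20, 62L20, 68T07.

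\medskip
\noindent\textit{Key words and phrases:} average treatment effect, minimax rate,
neural networks, over-parametrization, semiparametric efficiency, stochastic
gradient descent.

\section{Introduction}

\subsection{Neural networks and statistical inference}

A neural network is often fitted in order to estimate a single number. To
assess a treatment, for instance, one learns to predict the outcome under
treatment and under control (cf., e.g., \citet{SJS17}) and then averages the
difference of the predictions. Such a plug-in estimate inherits the bias of the
network, which can be much larger than $n^{-1/2}$. The usual remedy is to learn
the propensity score as well and to add a correction term
(\citet{Ch18}, \citet{FLM21}).

This theory has two gaps. It mostly concerns exact minimizers of the empirical
risk, whereas networks are trained by stochastic gradient descent. And it needs
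considerably more smoothness than the estimation problem itself does. We close
both gaps at once, by showing that one pass of stochastic gradient descent
performs the bias correction by itself.

\subsection{Semiparametric estimation}

Let $O,O_1,\dots,O_n$ be independent and identically distributed, where
$O=(X,D,Y,V)$ takes values in $[0,1]^d\times\{0,1\}\times\R\times\R$. The
response $Y$ is used only if $D=1$. Set
\[
m(x)=\E\{Y|X=x,D=1\},\quad \pi(x)=\PP\{D=1|X=x\},\quad
\alpha(x)=\frac{\E\{V|X=x\}}{\pi(x)}.
\]
We want to estimate
\[
\psi=\E\{V\cdot m(X)\}.
\]
The main example is $V=1$. Then $\psi$ is the mean of a response which is
missing at random, and $\alpha$ is the inverse propensity score. The average
treatment effect is the difference of two such means. For $D=1$ we have
$\psi=\E\{VY\}-\E\{\mathrm{Cov}(V,Y|X)\}$, so the expected conditional covariance
is covered too.

An estimate $\psi_n$ is called \emph{efficient} if
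\begin{equation}\label{eq:eff}
\psi_n-\psi=\frac1n\sum_{t=1}^n\varphi(O_t)+o_\PP(n^{-1/2}),\qquad
\varphi(O)=Vm(X)-\psi+D\alpha(X)(Y-m(X)).
\end{equation}
The variance of $\varphi(O)$ is the smallest asymptotic variance of a regular
estimate in the nonparametric model (\citet{Ne94}, \citet{Ha98}). Whether
(\ref{eq:eff}) can be achieved depends on the smoothness of $m$ and $\alpha$.

\begin{definition}
Write $p>0$ as $p=l+r$ with $l\in\N_0$ and $r\in(0,1]$. We say that
$g:\R^d\to\R$ is \textbf{$(p,C)$-smooth} if its partial derivatives of orders
$0,\dots,l$ exist and are bounded in absolute value by $C$, and those of order
$l$ are H\"older continuous with exponent $r$ and constant $C$.
\end{definition}

Let $m$ be $(p,C)$-smooth and $\alpha$ be $(s,C)$-smooth. \citet{Ro09} proved
that for $p+s<d/2$ the minimax error in the missing data problem is at least of
order $n^{-2(p+s)/(2(p+s)+d)}$, which is larger than $n^{-1/2}$. So, apart from
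the case of equality,
\begin{equation}\label{eq:min}
p+s>d/2
\end{equation}
is the minimal condition for efficiency.

\subsection{Main results}

We answer the question whether a plug-in estimate can be efficient under
(\ref{eq:min}) alone. Let $f_{\bw^{(t)}}$ be an over-parametrized logistic network
after $t$ steps of stochastic gradient descent on the squared loss, where step
$t$ uses $O_t$. Up to a harmless truncation our estimate is
\[
\frac1n\sum_{t=1}^nV_t\cdot f_{\bw^{(t-1)}}(X_t).
\]
Let $d^*\le d$ be the box dimension of the support of $X$, in the sense of (A3)
below. Theorem \ref{th1} shows that the estimate is efficient if $p+s>d^*/2$.
Theorem \ref{th2} shows that for all $p,s>0$ its root mean squared error is at
most of order
\[
n^{-1/2}+(\log n)^5\cdot n^{-(p+s)/d^*}.
\]
The estimate does not depend on $p$, $s$ or $d^*$, and $X$ need not have a
density. Theorem \ref{th3} gives a lower bound for $d^*=d$ which matches the
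second term up to logarithmic factors. Theorem \ref{th4} achieves the same upper
bounds in time $O(n\log n)$.

The proof rests on the exact identity (\ref{eq:id}). It says that the plug-in
estimate behaves like a doubly robust estimate whose weight function is computed
by gradient descent on the \emph{population} risk for $\alpha$. This weight
function never has to be evaluated, and it has no sampling error. The bias is
therefore a product of two approximation errors instead of two estimation
errors.

\subsection{Discussion of related results}

Double machine learning (\citet{Ch18}) is efficient if the product of the $L_2$
errors for $m$ and $\alpha$ is $o(n^{-1/2})$. Even with minimax optimal estimates
of both functions this means $ps>d^2/4$. For $p=s$ it requires $p>d/2$, while
(\ref{eq:min}) requires $p>d/4$. \citet{FLM21} verified the product condition
for deep networks which minimize the empirical risk. \citet{Gu26} improve on
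double machine learning for black-box learners, including networks, by an
explicit balancing step. Plug-in estimates based on neural network sieves go
back to \citet{CW99}, and \citet{YCY25} study semiparametric $M$-estimation with
over-parametrized networks. We know of no earlier result for a neural network
plug-in estimate which reaches (\ref{eq:min}).

The threshold (\ref{eq:min}) is reached by higher order influence functions.
The estimates of \citet{Ro17} need some smoothness of the density of $X$.
\citet{Li17} removed this assumption by using an inverse empirical Gram matrix
and $U$-statistics whose order grows with $n$. They still need a
well-conditioned Gram matrix, which they obtain from a density bounded away from
zero and infinity.

\citet{NR18} investigated how far simpler estimates can go, and their paper is
the closest to ours. They analyze cross-fitted plug-in and doubly robust spline
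estimates, and reach (\ref{eq:min}) for the expected conditional covariance (see
also \citet{MM22} and \citet{Mc24}). For the missing data mean their bounds
reach it only for the Haar basis, which exploits smoothness up to order one, or
under further restrictions on $p$ and $s$. To our knowledge it has remained open
whether a plug-in or a first order estimate of this mean is efficient in the
whole range (\ref{eq:min}), and whether any estimate is so for every distribution
of $X$. Theorem \ref{th1} settles both questions.

Several of our tools are known. Martingale expansions of averaged stochastic
gradient descent are due to \citet{PJ92}. For the kernel version, and the
splitting of the iterates into a signal part and a noise part, see \citet{DB16}.
Evaluating each iterate on the next observation is the progressive validation of
\citet{BKL99}, and \citet{LL14} combine it with an explicit bias correction.
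\citet{KV18} use products over ordered observations to estimate powers of a
covariance matrix without bias. The comparator inequality in Lemma \ref{le2} is
of the type of \citet{CLW96}. For logistic networks trained without a penalty,
such an inequality is combined with a bound on the movement of the weights in
Lemma 1 of \citet{DK23}. Lemma \ref{le3} is a linearization as in \citet{JGH18}
and \citet{COB19}. The lower bound uses moment matching as in \citet{WY16},
which \citet{Ze24} applied to treatment effects with discrete covariates.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and
$T_\beta z$ for the point of $[-\beta,\beta]$ closest to $z$. The support of $X$
is $S$, and $\|g\|_S=\sup_{x\in S}|g(x)|$. Let $\nu(A)=\PP\{X\in A,D=1\}$. The
inner product and the norm of $L_2(\nu)$ are $\langle\cdot,\cdot\rangle_\nu$ and
$\|\cdot\|_\nu$. The dyadic cubes of level $j$ are the $2^{jd}$ cubes of side
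length $2^{-j}$ which partition $[0,1]^d$. We set
$\bar\varphi_n=n^{-1}\sum_{t=1}^n\varphi(O_t)$. The letter $c$ stands for positive
constants which may change from line to line. These constants, and the meaning
of ``$n$ large'', depend only on $d,d^*,p,s$ and $C$.

\subsection{Outline}

Section \ref{se2} describes the network and its training. Section \ref{se3}
states the theorems, and Section \ref{se4} proves them. Two technical lemmas
about the network are proved in the appendix.

\section{Definition of the estimate}\label{se2}

Let $\sigma(z)=1/(1+e^{-z})$ and let $K_n\ge n^{20}$ be an integer. We use the
network
\[
f_\bw(x)=\sum_{k=1}^{2K_n}a_k\cdot\sigma(u_k^Tx+b_k),\qquad
\bw=(a_k,u_k,b_k)_{k=1,\dots,2K_n}.
\]
The initial vector $\bw^{(0)}$ is drawn independently of the data. For
$k\le K_n$ we set
\[
a_k=n^2,\qquad u_k=n^{2U_k}\cdot N_k,
\]
where $U_k$ is uniform on $[0,1]$ and $N_k$ is standard normal in $\R^d$, and we
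take $b_k$ uniform on $[-n^4/2,n^4/2]$. All these variables are independent.
Neuron $K_n+k$ starts at $(-a_k,u_k,b_k)$, so that $f_{\bw^{(0)}}=0$.

All weights are trained with the step size $\lambda_n=1/(2K_n\log n)$, and every
observation is used once:
\begin{equation}\label{eq:sgd}
\bw^{(t)}=\bw^{(t-1)}+\lambda_n\cdot D_t\cdot\bigl(Y_t-f_{\bw^{(t-1)}}(X_t)\bigr)
\cdot\nabla_\bw f_{\bw^{(t-1)}}(X_t)\qquad(t=1,\dots,n).
\end{equation}
Finally we set
\begin{equation}\label{eq:est}
\bar\psi_n=\frac1n\sum_{t=1}^nV_t\cdot f_{\bw^{(t-1)}}(X_t)
\qquad\text{and}\qquad\psi_n=T_{\log n}\bar\psi_n.
\end{equation}

\section{Main results}\label{se3}

\subsection{Efficiency}

For $p,s>0$, $1\le d^*\le d$ and $C\ge3$ let $\cP=\cP(p,s,d^*,C)$ be the set of
distributions of $O$ with the following properties.
\begin{itemize}
\item[(A1)] There is a $(p,C)$-smooth $m$ with $\E\{D(Y-m(X))|X\}=0$ and\\
$\E\{D(Y-m(X))^2|X\}\le C\pi(X)$.
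\item[(A2)] There is an $(s,C)$-smooth $\alpha$ with $\E\{V|X\}=\alpha(X)\pi(X)$,
and $\E\{V^2|X\}\le C\pi(X)$.
\item[(A3)] For every $j\ge0$, the set $S$ meets at most $C2^{jd^*}$ dyadic cubes
of level $j$.
\end{itemize}
For $V=1$ the second part of (A2) is the usual overlap condition $\pi\ge1/C$. For
$d^*=d$ condition (A3) always holds.

\begin{theorem}\label{th1}
Let $\psi_n$ be the estimate of Section \ref{se2}. If $p+s>d^*/2$, then for every
$\epsilon>0$
\[
\sup_{\cP}\PP\left\{\sqrt n\cdot|\psi_n-\psi-\bar\varphi_n|>\epsilon\right\}\to0
\qquad(n\to\infty).
\]
In particular, for every distribution in $\cP$, $\sqrt n(\psi_n-\psi)$ converges in
law to the centered normal distribution with variance $\E\varphi(O)^2$.
\end{theorem}

\begin{remark}
For the average treatment effect, train one network with $D$ and one with $1-D$,
both with $V=1$, and subtract the estimates. If both problems satisfy the
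assumptions of Theorem \ref{th1}, the two expansions can be subtracted, and the
difference attains the bound of \citet{Ha98}.
\end{remark}

\begin{remark}
Confidence intervals need no estimate of $\alpha$ either. Compute the estimate
independently on a fixed number $B\ge2$ of disjoint blocks of equal size. By
Theorem \ref{th1} the mean of the $B$ values is again efficient. If
$\E\varphi(O)^2>0$, then Student's interval with $B-1$ degrees of freedom has
asymptotically exact level (cf.\ \citet{IM10}).
\end{remark}

\begin{remark}
Our proof needs that each prediction is made before the observation is used for
training. We claim nothing about several passes, or about the final network
evaluated on the training sample. The network stays close to its linearization,
and the exponent $20$ has not been optimized.
\end{remark}

\subsection{Rate of convergence}

The same estimate can be used when the smoothness is too low for efficiency.

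\begin{theorem}\label{th2}
For all $p,s>0$ and $n$ large, the estimate of Section \ref{se2} satisfies
\[
\sup_\cP\E|\psi_n-\psi|^2\le
c\cdot\left(\frac1n+(\log n)^{10}\cdot n^{-2(p+s)/d^*}\right).
\]
\end{theorem}

\begin{theorem}\label{th3}
Let $d^*=d$ and $p+s\le d/2$. For $n$ large, every estimate $\hat\psi_n$,
randomized or not, satisfies
\[
\sup_\cP\E|\hat\psi_n-\psi|^2\ge c\cdot(\log n)^{-10}\cdot n^{-2(p+s)/d}.
\]
This remains true if the supremum is restricted to distributions for which
$V=1$, $|Y|\le1$ and $X$ has a density.
\end{theorem}

\begin{remark}
For $p+s<d/2$ this lower bound exceeds that of \citet{Ro09} by a power of $n$. So
their rate cannot be attained without assumptions on the distribution of $X$. The
densities in our proof vanish on part of the cube, and Theorem \ref{th3} says
nothing about densities bounded away from zero. For $p+s=d/2$ we determine the
rate only up to a logarithmic factor.
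\end{remark}

\subsection{An estimate computable in nearly linear time}

The network can be replaced by a sparse linear model. Let
$J=\lfloor\log_2n\rfloor$. For a dyadic cube $Q$ of level $j\le J$ with lower
corner $x_Q$, and for $\gamma\in\N_0^d$ with $|\gamma|\le d$, set
\[
B_{Q,\gamma}(x)=1_Q(x)\cdot\bigl(2^j(x-x_Q)\bigr)^\gamma.
\]
Let $f_\bw=\sum_{Q,\gamma}w_{Q,\gamma}B_{Q,\gamma}$, $\bw^{(0)}=0$,
$M_n=(J+1)\binom{2d}{d}$ and $\lambda_n=1/(M_n\log n)$.

\begin{theorem}\label{th4}
With these choices the estimate (\ref{eq:sgd})--(\ref{eq:est}) satisfies the
conclusions of Theorems \ref{th1} and \ref{th2}. For fixed $d$ it can be computed
with $O(n\log n)$ arithmetic operations.
\end{theorem}

\section{Proofs}\label{se4}

\subsection{Auxiliary results for the proof of Theorem \ref{th1}}

We begin with stochastic gradient descent for a general kernel. Assume (A1) and
(A2). Let $k$ be a deterministic, measurable, positive semidefinite kernel on
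$[0,1]^d$ whose reproducing kernel Hilbert space $\HH$ is separable, and assume
\[
k(x,x)\le\eta\le1/2\qquad(x\in[0,1]^d).
\]
The step size is absorbed in $k$. Write $k_x=k(x,\cdot)$, and define $g_0=0$,
\begin{equation}\label{eq:ksgd}
r_t=D_t(Y_t-g_{t-1}(X_t)),\qquad g_t=g_{t-1}+r_tk_{X_t},\qquad
\tilde\psi_n=\frac1n\sum_{t=1}^nV_tg_{t-1}(X_t).
\end{equation}
Set $h_t=g_t-m$ and $\varepsilon_t=Y_t-m(X_t)$. For bounded measurable $g$ put
\[
e_t(g)=\inf_{v\in\HH}\left(\|g-v\|_S^2+\frac{\|v\|_\HH^2}{t}\right),\qquad
\bar e(g)=\frac1n\sum_{t=1}^ne_t(g).
\]
Since $e_t(g)$ is nonincreasing in $t$, we have $e_n(g)\le\bar e(g)$. Finally let
\[
(\Lambda g)(x)=\int k(x,z)g(z)\,\nu(dz)\qquad\text{and}\qquad R=I-\Lambda.
\]
Our first lemma concerns $R^jg$, the residual after $j$ steps of gradient descent
on the population risk with target $g$.

\begin{lemma}\label{le1}
The operator $R$ is self-adjoint on $L_2(\nu)$ with $0\le R\le I$, and
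$\langle g,R^jg\rangle_\nu\le2e_{j+1}(g)$ for all $j\ge0$ and all bounded
measurable $g$.
\end{lemma}

\begin{proof}
Let $\iota:\HH\to L_2(\nu)$ be the inclusion map. From
$v(x)^2\le\eta\|v\|_\HH^2$ we get $\|\iota\|^2\le1/2$, and the reproducing property
gives $\Lambda=\iota\iota^*$. Hence $0\le R\le I$, and
$|g|_j=\langle g,R^jg\rangle_\nu^{1/2}$ is a seminorm with $|g|_j\le\|g\|_S$. For
$v\in\HH$,
\[
|v|_j^2=\langle v,\iota^*\iota(I-\iota^*\iota)^jv\rangle_\HH
\le\|v\|_\HH^2\cdot\max_{0\le z\le1}z(1-z)^j\le\frac{\|v\|_\HH^2}{j+1}.
\]
Now use $|g|_j^2\le2|g-v|_j^2+2|v|_j^2$ and take the infimum over $v$.
\end{proof}

Next we bound the error of the iterates, both in $L_2(\nu)$ and pointwise. The
pointwise bound may grow with $n$, but it will be sufficient.

\begin{lemma}\label{le2}
We have
\begin{align}
\frac1n\sum_{t=1}^n\E\|h_{t-1}\|_\nu^2&\le4\bar e(m)+2C\eta,\label{eq:l2}\\
\E h_t(x)^2&\le6n\bar e(m)+2C\eta\qquad(x\in S,\ 0\le t\le n).\label{eq:pt}
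\end{align}
\end{lemma}

\begin{proof}
Recursion (\ref{eq:ksgd}) is linear in the responses. So $g_t=g_t'+g_t''$, where
$g_t'$ is computed from the responses $m(X_i)$ and $g_t''$ from the responses
$\varepsilon_i$.

The \emph{first step} treats $g_t''$. The operator $Q_iv=v-D_iv(X_i)k_{X_i}$ on
$\HH$ is self-adjoint, and
\[
\|Q_iv\|_\HH^2=\|v\|_\HH^2-D_iv(X_i)^2(2-k(X_i,X_i))\le\|v\|_\HH^2-D_iv(X_i)^2.
\]
Fix $x$ and $t$, and put $v_t=k_x$ and $v_{i-1}=Q_iv_i$ for $i=t,\dots,1$. Summing
the last inequality gives $\sum_{i\le t}D_iv_i(X_i)^2\le\|k_x\|_\HH^2\le\eta$. From
$g_i''=Q_ig_{i-1}''+D_i\varepsilon_ik_{X_i}$ we get
\[
g_t''(x)=\sum_{i=1}^tD_i\varepsilon_i\langle Q_t\cdots Q_{i+1}k_{X_i},k_x\rangle_\HH
=\sum_{i=1}^tD_i\varepsilon_iv_i(X_i).
\]
Given all pairs $(X_i,D_i)$, the $v_i$ are fixed, and the $D_i\varepsilon_i$ are
independent and centered with variance at most $CD_i$. Therefore
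\begin{equation}\label{eq:noise}
\E g_t''(x)^2\le C\eta.
\end{equation}

The \emph{second step} treats $g_t'$. Fix $v\in\HH$, and let $\delta=\|m-v\|_S$ and
$r_t'=D_t(m-g_{t-1}')(X_t)$. Almost surely,
\begin{align*}
\|g_t'-v\|_\HH^2-\|g_{t-1}'-v\|_\HH^2
&=2r_t'\cdot(g_{t-1}'-v)(X_t)+(r_t')^2k(X_t,X_t)\\
&\le-2(r_t')^2+2|r_t'|\delta+\tfrac12(r_t')^2\le-\tfrac12(r_t')^2+\delta^2.
\end{align*}
Hence, for $t\le n$,
\[
\|g_t'-v\|_\HH^2+\frac12\sum_{i=1}^t(r_i')^2\le\|v\|_\HH^2+n\delta^2.
\]
We have $\E(r_i')^2=\E\|g_{i-1}'-m\|_\nu^2$, and
$(g_t'-m)(x)^2\le\|g_t'-v\|_\HH^2+2\delta^2$ for $x\in S$. Taking the infimum over
$v$ yields
\[
\sum_{t=1}^n\E\|g_{t-1}'-m\|_\nu^2\le2ne_n(m)\qquad\text{and}\qquad
\E(g_t'-m)(x)^2\le3ne_n(m).
\]
Both claims now follow from (\ref{eq:noise}) and $h_t^2\le2(g_t'-m)^2+2(g_t'')^2$.
\end{proof}

All our upper bounds are derived from the following inequality.

\begin{theorem}\label{th5}
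With a constant $c$ which depends only on $C$,
\[
\E|\tilde\psi_n-\psi-\bar\varphi_n|^2\le
c\cdot\left(\frac{\eta+\bar e(m)+\bar e(\alpha)}{n}+\bar e(m)\cdot\bar e(\alpha)\right).
\]
\end{theorem}

\begin{proof}
Define the bounded deterministic functions $\rho_j=R^j\alpha$ and
$\zeta_j=\sum_{l=0}^{j-1}\rho_l$, with $\zeta_0=0$. Then
$\Lambda\zeta_j=\alpha-\rho_j$. Set
\[
Z_t=(V_t-D_t\alpha(X_t))\cdot h_{t-1}(X_t)-\rho_{n-t}(X_t)\cdot r_t.
\]

The \emph{first step} is to prove the identity
\begin{equation}\label{eq:id}
n(\tilde\psi_n-\psi-\bar\varphi_n)
=\sum_{t=1}^n\bigl(Z_t-\langle\rho_{n-t},h_{t-1}\rangle_\nu\bigr)
-\langle\zeta_n,m\rangle_\nu.
\end{equation}
Let $\Phi_t=\langle\zeta_{n-t},h_t\rangle_\nu$. We have $h_t=h_{t-1}+r_tk_{X_t}$,
$\langle\zeta_j,k_x\rangle_\nu=(\alpha-\rho_j)(x)$ and
$\zeta_{n-t+1}=\zeta_{n-t}+\rho_{n-t}$. Hence
\[
\Phi_t-\Phi_{t-1}=r_t\cdot(\alpha-\rho_{n-t})(X_t)-\langle\rho_{n-t},h_{t-1}\rangle_\nu.
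\]
Since $\Phi_n=0$ and $\Phi_0=-\langle\zeta_n,m\rangle_\nu$, summation gives
\begin{equation}\label{eq:score}
\sum_{t=1}^nr_t\alpha(X_t)=\langle\zeta_n,m\rangle_\nu
+\sum_{t=1}^n\bigl(r_t\rho_{n-t}(X_t)+\langle\rho_{n-t},h_{t-1}\rangle_\nu\bigr).
\end{equation}
On the other hand, $D_t\varepsilon_t=r_t+D_th_{t-1}(X_t)$ implies
\[
V_tg_{t-1}(X_t)-\psi-\varphi(O_t)=(V_t-D_t\alpha(X_t))h_{t-1}(X_t)-r_t\alpha(X_t).
\]
We sum over $t$ and insert (\ref{eq:score}) to obtain (\ref{eq:id}).

The \emph{second step} bounds the last term of (\ref{eq:id}). The form
$\langle\cdot,R^j\cdot\rangle_\nu$ is positive semidefinite. So Lemma \ref{le1} and
two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:bias}
|\langle\zeta_n,m\rangle_\nu|\le\sum_{j=0}^{n-1}|\langle R^j\alpha,m\rangle_\nu|
\le2\sum_{j=1}^n\sqrt{e_j(\alpha)e_j(m)}\le2n\sqrt{\bar e(\alpha)\bar e(m)}.
\end{equation}

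The \emph{third step} bounds the sum in (\ref{eq:id}). The function $h_{t-1}$
depends only on $O_1,\dots,O_{t-1}$. By (A1) and (A2), both $D\cdot(Y-m(X))$ and
$V-D\alpha(X)$ have conditional mean zero given $X$. Therefore
\[
\E\{Z_t|O_1,\dots,O_{t-1}\}=\langle\rho_{n-t},h_{t-1}\rangle_\nu.
\]
So the summands are martingale differences, and the second moment of the sum is
at most $\sum_t\E Z_t^2$. We have $\E\{(V-D\alpha(X))^2|X\}\le c\pi(X)$. Since
$\rho_{n-t}$ is deterministic, Fubini's theorem yields
\[
\E Z_t^2\le c\,\E\|h_{t-1}\|_\nu^2
+2\int\rho_{n-t}(x)^2\cdot\bigl(C+\E h_{t-1}(x)^2\bigr)\,\nu(dx).
\]
By Lemma \ref{le1},
$\|\rho_j\|_\nu^2=\langle\alpha,R^{2j}\alpha\rangle_\nu\le2e_{j+1}(\alpha)$. With
(\ref{eq:l2}) and (\ref{eq:pt}) we arrive at
\[
\frac1n\sum_{t=1}^n\E Z_t^2\le c(\bar e(m)+\eta)+c\,\bar e(\alpha)\cdot(1+n\bar e(m)).
\]
Together with (\ref{eq:id}) and (\ref{eq:bias}) this proves the theorem.
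\end{proof}

We now return to the network. Let $(u,b)$ be distributed like the initial value
of $(u_1,b_1)$, and define
\[
\kappa(x)=\E\int_\R\sigma'(u^Tx+y)\,\sigma'(y)\,dy
\]
and
\begin{equation}\label{eq:ker}
k(x,z)=\frac1{\log n}\Bigl((1+x^Tz)\,\kappa(x-z)
+\E\{\sigma(u^Tx+b)\sigma(u^Tz+b)\}\Bigr).
\end{equation}
Because $\kappa(x-z)=\E\int\sigma'(u^Tx+y)\sigma'(u^Tz+y)\,dy$, this kernel is
continuous and positive semidefinite. Since $\kappa(0)=1/6$, we can take
$\eta=(d+1)/\log n$, which is at most $1/2$ for $n$ large. The next two lemmas
say that the network follows this kernel, and that the kernel approximates
smooth functions well.

\begin{lemma}\label{le3}
Let $\tilde\psi_n$ be defined with the kernel (\ref{eq:ker}). For $n$ large and
every distribution in $\cP$,
\[
\PP\{|\bar\psi_n-\tilde\psi_n|>4/n\}\le c/n^2.
\]
\end{lemma}

\begin{proof}
See Appendix \ref{appA}.
\end{proof}

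\begin{lemma}\label{le4}
Assume (A3), and let $g$ be $(p,C)$-smooth with $0<p\le d^*/2$. For the kernel
(\ref{eq:ker}) and $n$ large,
\[
\bar e(g)\le c\cdot(\log n)^5\cdot n^{-2p/d^*}.
\]
\end{lemma}

\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

Put $\bar p=\min\{p,d^*/2\}$ and $\bar s=\min\{s,d^*/2\}$. Then $m$ is
$(\bar p,c)$-smooth and $\alpha$ is $(\bar s,c)$-smooth. For all $p,s>0$, Theorem
\ref{th5} and Lemma \ref{le4} give
\begin{equation}\label{eq:rem}
\sup_\cP\E|\tilde\psi_n-\psi-\bar\varphi_n|^2\le
c\left(\frac1{n\log n}+(\log n)^{10}\cdot n^{-2(\bar p+\bar s)/d^*}\right).
\end{equation}
As $p$ and $s$ are positive, $p+s>d^*/2$ implies $\bar p+\bar s>d^*/2$. The right
side of (\ref{eq:rem}) is then $o(1/n)$. By Markov's inequality and Lemma
\ref{le3}, the first claim holds with $\bar\psi_n$ in place of $\psi_n$.

On $\cP$ we have $|\psi|\le c$ and $\E\bar\varphi_n^2\le c/n$. Hence
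$\sup_\cP\PP\{|\bar\psi_n|>\log n\}\to0$, and the first claim holds for $\psi_n$ too.
The second claim follows from the central limit theorem. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

For $n$ large we have $|\psi|\le\log n$, and so
$|\psi_n-\psi|\le\min\{|\bar\psi_n-\psi|,2\log n\}$. By Lemma \ref{le3},
\[
\E|\psi_n-\psi|^2\le3\,\E|\tilde\psi_n-\psi-\bar\varphi_n|^2+3\,\E\bar\varphi_n^2
+c\,\frac{(\log n)^2}{n^2}.
\]
The last two terms are at most $c/n$, and (\ref{eq:rem}) bounds the first one. If
$p+s\le d^*/2$, then $\bar p=p$ and $\bar s=s$. Otherwise the right side of
(\ref{eq:rem}) is $o(1/n)$. \hfill$\Box$

\subsection{An auxiliary result for the proof of Theorem \ref{th3}}

\begin{lemma}\label{le5}
For every integer $L\ge2$ there are two distributions $\Pi_+$ and $\Pi_-$ of a
triple $(\mu,\xi,\xi')\in[1,L^2]\times\{-1,1\}^2$ such that every polynomial in
$(\mu,\xi,\xi')$ of degree at most $L$ has the same mean under both, and
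\[
\E_\pm\xi'=0,\qquad\E_\pm\frac{\xi\xi'}{\mu}=\pm\theta\quad\text{with}\quad
|\theta|\ge\frac1{2L^3}.
\]
\end{lemma}

\begin{proof}
For $j=1,\dots,L$ let $z_j=\prod_{l\in\{1,\dots,L\}\setminus\{j\}}(j^2-l^2)^{-1}$.
These are the coefficients of the divided difference at the nodes
$1,4,\dots,L^2$. Hence
\[
\sum_{j=1}^Lz_jj^{2i}=0\quad(0\le i\le L-2),\qquad
\Bigl|\sum_{j=1}^L\frac{z_j}{j^2}\Bigr|=\frac1{(L!)^2}.
\]
Moreover $|z_j|=2j^2/((L-j)!(L+j)!)\le2L^2/(L!)^2$, so
$z=\sum_j|z_j|\le2L^3/(L!)^2$.

Let $\mu=j^2$ with probability $|z_j|/z$, and let $\xi$ be an independent uniform
sign. Under $\Pi_\pm$ set $\xi'=\pm\xi\cdot\mathrm{sign}(z_j)$. Consider a monomial
$\mu^i\xi^l(\xi')^{l'}$ of degree at most $L$. If $l+l'$ is odd, its mean is zero.
If $l$ and $l'$ are even, its mean is $\E\mu^i$. If both are odd, then $i\le L-2$
and its mean is $\pm\sum_jz_jj^{2i}/z=0$. Finally $\theta=\sum_jz_jj^{-2}/z$.
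\end{proof}

\subsection{Proof of Theorem \ref{th3}}

The \emph{first step} constructs a family of distributions. Let
$L=\lceil\log n\rceil$, $M=\lceil n^{1/d}\rceil$ and $N=M^d\in[n,2^dn]$. Divide
$[0,1]^d$ into $N$ cubes $Q$ of side length $1/M$ with lower corners $x_Q$. Fix an
infinitely differentiable $\chi:\R^d\to[0,1]$ which is supported in $(0,1/2)^d$
and equals one on $[1/8,3/8]^d$. Set $\chi_Q(x)=\chi(M(x-x_Q))$ and
\[
Q'=x_Q+M^{-1}[1/8,3/8]^d,\qquad Q''=x_Q+M^{-1}[1/2,1)^d.
\]
Given one triple $(\mu_Q,\xi_Q,\xi_Q')\in[1,L^2]\times\{-1,1\}^2$ for each cube, let
\[
m=\delta_1\sum_Q\frac{\xi_Q'}{\mu_Q}\chi_Q,\qquad
\alpha=2+\delta_2\sum_Q\frac{\xi_Q}{\mu_Q}\chi_Q,\qquad
\delta_1=c_0M^{-p},\quad\delta_2=c_0M^{-s}.
\]
For a sufficiently small constant $c_0\le1/2$, the function $m$ is $(p,1)$-smooth
and $\alpha$ is $(s,3)$-smooth.

Let $X$ fall into each cube with probability $1/N$. Given $X\in Q$, let it be
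uniform on $Q'$ with probability
\[
q_Q=\frac{2\mu_Q+\delta_2\xi_Q}{3L^2}\in(0,1),
\]
and uniform on $Q''$ otherwise. Let $V=1$ and $\pi=1/\alpha\in[2/5,2/3]$. If $D=1$,
let $Y\in\{-1,1\}$ have conditional mean $m(X)$. If $D=0$, let $Y=0$. All these
distributions belong to $\cP$. Let $\PP_\pm$ be the joint law of the triples and
the sample when the triples are drawn independently from $\Pi_\pm$.

The \emph{second step} shows that the sample has almost the same law under
$\PP_+$ and $\PP_-$. On $Q'$ we have $q_Q\cdot\pi=\mu_Q/(3L^2)$. So, given the
triples and $X\in Q$, the events $\{X\in Q',D=1,Y=y\}$ and $\{X\in Q',D=0\}$ have
probabilities
\[
\frac{\mu_Q+y\delta_1\xi_Q'}{6L^2}\qquad\text{and}\qquad
\frac{\mu_Q+\delta_2\xi_Q}{3L^2}.
\]
The corresponding events for $Q''$ have probabilities $(1-q_Q)/4$ and
$(1-q_Q)/2$. On each of these events $X$ is uniform on $Q'$ or on $Q''$. All the
probabilities are affine in the triple. Hence the likelihood of $l$ observations
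in $Q$ is a polynomial of degree at most $l$ in $(\mu_Q,\xi_Q,\xi_Q')$.

The allocation of the observations to the cubes is independent of the triples.
By Lemma \ref{le5} the two laws of the sample therefore agree on the event that
no cube receives more than $L$ observations. Their total variation distance is at
most
\[
N\binom n{L+1}N^{-(L+1)}\le\frac{2^dn}{(L+1)!}\to0.
\]

The \emph{third step} separates the values of the functional. We have
\[
\psi=\frac1N\sum_Qq_Q\frac{\delta_1\xi_Q'}{\mu_Q}
=\frac{\delta_1}{3L^2N}\sum_Q\Bigl(2\xi_Q'+\delta_2\frac{\xi_Q\xi_Q'}{\mu_Q}\Bigr).
\]
After exchanging $\Pi_+$ and $\Pi_-$ if necessary, the mean of $\psi$ under
$\PP_\pm$ is $\pm\Delta$ with $\Delta\ge\delta_1\delta_2/(6L^5)$. Its standard
deviation is at most $\delta_1/(L^2\sqrt N)$, and this is $o(\Delta)$ because
$s<d/2$. By Chebyshev's inequality, $\PP_\pm\{\pm\psi\ge\Delta/2\}\to1$. With the
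second step we get
\[
\sum_\pm\PP_\pm\{|\hat\psi_n-\psi|\ge\Delta/2\}
\ge\PP_+\{\hat\psi_n\le0\}+\PP_-\{\hat\psi_n>0\}-o(1)\ge1-o(1),
\]
uniformly over all estimates. So for $n$ large the maximal mean squared error is
at least $\Delta^2/16$, and $\Delta\ge c(\log n)^{-5}n^{-(p+s)/d}$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th4}}

Here $f_{\bw^{(t)}}$ is exactly the function $g_t$ of (\ref{eq:ksgd}) for the kernel
$k(x,z)=\lambda_n\sum_{Q,\gamma}B_{Q,\gamma}(x)B_{Q,\gamma}(z)$. Thus
$\bar\psi_n=\tilde\psi_n$. At each point at most $M_n$ of the $B_{Q,\gamma}$ are
nonzero, so we can take $\eta=1/\log n$. Also
$\|f_\bw\|_\HH^2\le\|\bw\|^2/\lambda_n$. It remains to check the conclusion of Lemma
\ref{le4}, after which the proofs of Theorems \ref{th1} and \ref{th2} apply
unchanged.

Let $g$ be $(p,C)$-smooth with $p\le d^*/2$. On each cube $Q$ of level $j$ let
$G_j$ be the Taylor polynomial of $g$ at $x_Q$ of degree $\lceil p\rceil-1$, and
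let $G_{-1}=0$. Then $|g-G_j|\le c2^{-jp}$ on $[0,1]^d$. On a cube $Q$ of level $j$,
the polynomial $G_j-G_{j-1}$ is therefore bounded by $c2^{-jp}$. All norms on the
polynomials of degree at most $d$ are equivalent, so its coefficients with
respect to the $B_{Q,\gamma}$ are bounded by $c2^{-jp}$ as well.

Given $t\le n$, let $l=\lfloor(\log_2t)/d^*\rfloor\le J$. Add these polynomials over
all cubes of levels $0,\dots,l$ which meet $S$. The sum $v$ equals $G_l$ on $S$.
By (A3),
\[
\|g-v\|_S^2\le ct^{-2p/d^*},\qquad
\|v\|_\HH^2\le\frac c{\lambda_n}\sum_{j=0}^l2^{j(d^*-2p)}\le c(\log n)^3t^{1-2p/d^*}.
\]
Hence $e_t(g)\le c(\log n)^3n^{1-2p/d^*}/t$, and averaging over $t$ gives
$\bar e(g)\le c(\log n)^4n^{-2p/d^*}$.

For the running time, store the cubes visited so far in a tree. Each observation
reads and changes only the $M_n=O(\log n)$ coefficients along one path.
\hfill$\Box$

\appendix

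\section{Proof of Lemma \ref{le3}}\label{appA}

Set $\delta=n^{-5}$, $\mathbf y=(D_tY_t)_{t\le n}$ and $\mathbf v=(V_t)_{t\le n}$.

The \emph{first step} concerns the initialization. The kernel
$\hat k(x,z)=\lambda_n\nabla_\bw f_{\bw^{(0)}}(x)^T\nabla_\bw f_{\bw^{(0)}}(z)$ is
$1/\log n$ times the mean of $K_n$ independent copies of
\[
\sigma(u^Tx+b)\sigma(u^Tz+b)+n^4(1+x^Tz)\,\sigma'(u^Tx+b)\sigma'(u^Tz+b)\in[0,cn^4].
\]
The density of $b$ is $n^{-4}$ on $[-n^4/2,n^4/2]$. So for $x,z\in[0,1]^d$ and $n$
large,
\[
|\E\hat k(x,z)-k(x,z)|\le c\,\E\int_{|y|>n^4/2}\sigma'(u^Tx+y)\,dy
\le c\bigl(e^{-n^4/4}+\PP\{|u^Tx|>n^4/4\}\bigr)\le\frac\delta4.
\]
Here we used that $u^Tx$ is conditionally centered normal with variance at most
$dn^4$. By Hoeffding's inequality,
\[
\PP\{|\hat k(x,z)-\E\hat k(x,z)|>\delta/4\}\le2\exp(-cK_n\delta^2/n^8)\le2e^{-cn^2}.
\]
We apply this conditionally on the data. Since
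$\E\|\mathbf y\|^2+\E\|\mathbf v\|^2\le cn$, a union bound and Markov's inequality
show that
\begin{equation}\label{eq:good}
\max_{i,j\le n}|\hat k(X_i,X_j)-k(X_i,X_j)|\le\frac\delta2,\qquad
\|\mathbf y\|\le n^{3/2},\qquad\|\mathbf v\|\le n^{3/2}
\end{equation}
holds with probability at least $1-c/n^2$. Assume (\ref{eq:good}) from now on.

The \emph{second step} writes both recursions as triangular systems. Let
$\hat r_t=D_t(Y_t-f_{\bw^{(t-1)}}(X_t))$. Define strictly lower triangular
$n\times n$ matrices $G$ and $\hat G$ by $G_{ti}=k(X_t,X_i)$ and
\[
\hat G_{ti}=\lambda_n\int_0^1
\nabla_\bw f_{(1-\tau)\bw^{(i-1)}+\tau\bw^{(i)}}(X_t)^T\,
\nabla_\bw f_{\bw^{(i-1)}}(X_i)\,d\tau\qquad(i<t).
\]
Then $g_{t-1}(X_t)=(Gr)_t$. By (\ref{eq:sgd}), $f_{\bw^{(0)}}=0$ and the fundamental
theorem of calculus, $f_{\bw^{(t-1)}}(X_t)=(\hat G\hat r)_t$. With
$\mathbf D=\mathrm{diag}(D_1,\dots,D_n)$ we obtain
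\begin{equation}\label{eq:tri}
(I+\mathbf DG\mathbf D)r=\mathbf y=(I+\mathbf D\hat G\mathbf D)\hat r.
\end{equation}
The matrix $G+G^T+\mathrm{diag}(k(X_i,X_i))$ is positive semidefinite, and
$k(x,x)\le1/2$. Hence
\begin{equation}\label{eq:coer}
z^T(I+\mathbf DG\mathbf D)z\ge\tfrac34\|z\|^2\qquad(z\in\R^n).
\end{equation}

The \emph{third step} bounds the movement of the weights. As long as a block
$(a_k,u_k,b_k)$ is within distance one of its initial value, the gradient and the
Hessian of $a_k\sigma(u_k^Tx+b_k)$ with respect to this block have norm at most
$c_1n^2$ for $x\in[0,1]^d$. Here $c_1$ depends only on $d$. Put
$\varrho=c_1n^4/K_n\le1$. We show by induction on $t$ that every block of
$\bw^{(t)}$ is within distance $\varrho$ of its initial value.

Suppose that this holds for $\bw^{(0)},\dots,\bw^{(t-1)}$. Summing over the $2K_n$
blocks gives, for $i<j\le t$ and $n$ large,
\[
|\hat G_{ji}-\hat k(X_j,X_i)|\le\lambda_n\cdot2K_n\cdot2(c_1n^2)^2\varrho\le\delta/2,
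\]
and so $|\hat G_{ji}-G_{ji}|\le\delta$. The leading $t\times t$ submatrices of
$\hat G$ and $G$ therefore differ in norm by at most $n\delta\le1/4$. The first $t$
equations for $\hat r$ in (\ref{eq:tri}), together with (\ref{eq:coer}), yield
$\|(\hat r_1,\dots,\hat r_t)\|\le2\|\mathbf y\|$. So in the first $t$ steps each block
moves by at most
\[
\lambda_nc_1n^2\sum_{i=1}^t|\hat r_i|\le\lambda_nc_1n^2\cdot\sqrt n\cdot2n^{3/2}\le\varrho.
\]
This completes the induction. For $t=n$ we have also shown
$\|\hat G-G\|\le n\delta$ and $\|\hat r\|\le2\|\mathbf y\|$.

The \emph{fourth step} compares the estimates. By (\ref{eq:tri}),
$(I+\mathbf DG\mathbf D)(\hat r-r)=\mathbf D(G-\hat G)\mathbf D\hat r$. So
(\ref{eq:coer}) gives $\|\hat r-r\|\le3n\delta\|\mathbf y\|$. Since $\|G\|\le n/2$,
\[
|\bar\psi_n-\tilde\psi_n|
\le\frac{\|\mathbf v\|}n\bigl(\|\hat G-G\|\,\|\hat r\|+\|G\|\,\|\hat r-r\|\bigr)
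\le4n\delta\,\|\mathbf v\|\,\|\mathbf y\|\le\frac4n.
\]
\hfill$\Box$

\section{Proof of Lemma \ref{le4}}\label{appB}

In this proof $\hat v(\omega)=\int e^{-i\omega^Tx}v(x)\,dx$, and
$\|v\|_*^2=\int\max\{1,\|\omega\|\}^d\,|\hat v(\omega)|^2\,d\omega$.

The \emph{first step} is to show that every real Schwartz function $v$ with
$\hat v(\omega)=0$ for $\|\omega\|>n^2/2$ satisfies, after restriction to $[0,1]^d$,
\begin{equation}\label{eq:norm}
\|v\|_\HH^2\le c(\log n)^2\|v\|_*^2.
\end{equation}
The Fourier transform of $\sigma'$ is $\pi\tau/\sinh(\pi\tau)$, where $\pi$ now
denotes the number. By Parseval's identity,
\[
\kappa(x)=\frac1{2\pi}\int_\R\Bigl(\frac{\pi\tau}{\sinh(\pi\tau)}\Bigr)^2
\E e^{i\tau u^Tx}\,d\tau=\int_{\R^d}e^{i\omega^Tx}q(\omega)\,d\omega.
\]
The scale $n^{2U_1}$ has density $1/(2y\log n)$ on $[1,n^2]$, and therefore
\[
q(\omega)=\frac1{2\pi}\int_\R\Bigl(\frac{\pi\tau}{\sinh(\pi\tau)}\Bigr)^2
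\int_1^{n^2}\frac{\exp(-\|\omega\|^2/(2\tau^2y^2))}{(2\pi\tau^2y^2)^{d/2}}\,
\frac{dy}{2y\log n}\,d\tau.
\]
Let $\|\omega\|\le n^2/2$ and $W=\max\{1,\|\omega\|\}$. Restricting the integrals to
$\tau\in[1,2]$ and $y\in[W,2W]$ gives $q(\omega)\ge cW^{-d}/\log n$.

By Fourier inversion, $v(x)$ is the integral of $e^{i\omega^Tx}\cdot(2\pi)^{-d}\hat
v(\omega)/q(\omega)$ with respect to $q(\omega)\,d\omega$. So $v$ lies in the space of
the kernel $\kappa(x-z)$, with squared norm at most
$(2\pi)^{-2d}\int|\hat v|^2/q\le c\log n\cdot\|v\|_*^2$. The kernel
$k(x,z)-\kappa(x-z)/\log n$ is positive semidefinite. Adding a positive
semidefinite kernel enlarges the space and does not increase norms
(\citet{Ar50}). This proves (\ref{eq:norm}).

The \emph{second step} decomposes $g$ near $S$. Fix a real even Schwartz function
$\vartheta$ such that $0\le\hat\vartheta\le1$, $\hat\vartheta=1$ near the origin and
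$\hat\vartheta=0$ outside the unit ball. Write $\vartheta_y(x)=y^d\vartheta(yx)$, and
put
\[
\Delta_0=\vartheta*g,\qquad\Delta_j=(\vartheta_{2^j}-\vartheta_{2^{j-1}})*g\quad(j\ge1).
\]
The function $\vartheta$ has integral one, and its moments of positive order
vanish. All moments of $\vartheta-\vartheta_{1/2}$ and of its derivatives vanish. A
Taylor expansion of $g$ therefore gives
\[
\|g-\vartheta_{2^j}*g\|_\infty\le c2^{-jp},\qquad
\|\partial^\gamma\Delta_j\|_\infty\le c2^{j(|\gamma|-p)}\quad(|\gamma|\le d).
\]
Let $\chi_j$ be the indicator function of the $2^{-j}$-neighborhood of $S$,
convolved with a fixed smooth probability density on the unit ball rescaled to
radius $2^{-j}$. Then $\chi_j=1$ on $S$ and
$\|\partial^\gamma\chi_j\|_\infty\le c2^{j|\gamma|}$. By (A3) the support of $\chi_j$
has volume at most $c2^{j(d^*-d)}$. Hence $F_j=\chi_j\Delta_j$ satisfies
\[
\|\partial^\gamma F_j\|_\infty\le c2^{j(|\gamma|-p)},\qquad
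\int|\partial^\gamma F_j|^2\,dx\le c2^{j(2|\gamma|-2p+d^*-d)}\qquad(|\gamma|\le d).
\]
From $\max\{1,\|\omega\|\}^d\le2^{jd}(1+2^{-2jd}\|\omega\|^{2d})$ and Plancherel's
theorem we conclude that $\|F_j\|_*^2\le c2^{j(d^*-2p)}$.

The \emph{third step} constructs the approximation. Given $1\le t\le n$, let
\[
l=\lfloor(\log_2t)/d^*\rfloor,\qquad F=\sum_{j=0}^lF_j,\qquad v=\vartheta_{n^2/2}*F.
\]
On $S$ we have $F=\vartheta_{2^l}*g$. The function $F$ is Lipschitz continuous with
constant $c2^l\le cn$, so $\|F-v\|_\infty\le c/n$. It follows that
$\|g-v\|_S\le ct^{-p/d^*}$. Moreover $\|v\|_*\le\sum_{j\le l}\|F_j\|_*$. By
(\ref{eq:norm}) and $2p\le d^*$,
\[
\|v\|_\HH^2\le c(\log n)^2(l+1)^22^{l(d^*-2p)}\le c(\log n)^4t^{1-2p/d^*}.
\]
Thus $e_t(g)\le c(\log n)^4t^{-2p/d^*}\le c(\log n)^4n^{1-2p/d^*}/t$. Averaging over
$t=1,\dots,n$ proves the lemma. \hfill$\Box$

\end{document}
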